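# Doubly Logarithmic Approximability of Coverage by Disjoint Dyadic or Shrunken Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Discovering object parts from weak labels leads to a geometric selection problem: choose non-overlapping boxes whose associated sets cover as many elements as possible. Let $n$ bound the number of boxes, the number of elements and the side length of the image. The best ratio known to us for this problem is $O(\log n/\log\log n)$. We give a randomized polynomial-time $O((\log\log n)^2)$-approximation for dyadic boxes. The same ratio holds for arbitrary axis-parallel boxes if the selected boxes may be shrunk by any fixed percentage. For distinct dyadic boxes the ratio improves to $O(\log\log n)$. Conversely, every constant ratio is NP-hard, and the ratio $o(\log\log n/\log\log\log n)$ is impossible unless NP has randomized quasi-polynomial-time algorithms. These lower bounds hold for distinct dyadic boxes, even if they may be shrunk by half.

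## 1 Introduction

An object detector trained from image-level labels has to decide for itself which image regions show the object. Song, Lee, Jegelka and Darrell [16] select these regions by maximizing a coverage function over the independent sets of a conflict graph. Coverage favors representative regions, and the conflicts keep the regions from being redundant. They show that a greedy algorithm has ratio $\Delta+2$, where $\Delta$ is the maximum degree of the graph.

Candidate regions are densely packed and come in many scales and aspect ratios, so $\Delta$ can be polynomial in the number of candidates. The guarantee is then weak, but it makes no use of the fact that the regions are boxes. In this work we ask how much the geometry helps. In [16], conflicts are defined by overlaps between the nearest neighbors of two regions. We study the direct geometric version, in which the selected boxes themselves must not overlap.

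Formally, we are given a set $\mathcal V$ of candidates and a set $\mathcal U$ of elements. Each candidate $c$ has an explicitly listed set $\Gamma(c)\subseteq\mathcal U$ and a half-open axis-parallel box $B(c)\subseteq[0,1)^2$ with corners on a grid of step $2^{-N}$. Let

$$F(S)=\Big|\bigcup_{c\in S}\Gamma(c)\Big|,\qquad \mathrm{OPT}=\max\{F(S): \text{the boxes of } S \text{ are pairwise disjoint}\},$$

and let $n=\max\{|\mathcal V|,|\mathcal U|,2^N,16\}$. Thus polynomial time means polynomial in the side length of the image as well. Several images can be placed side by side.

An interval $[i2^{-a},(i+1)2^{-a})$ is *dyadic* of *level* $a$, and a dyadic box is a product of two dyadic intervals. To *$\delta$-shrink* a box is to scale it by $1-\delta$ about its center. Shrinking models a tolerance for overlap near the borders.

**Theorem 1.** *There are randomized algorithms, running in time polynomial in $n$, with the following guarantees.*

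- *(a) If all boxes are dyadic, the output $S$ has disjoint boxes and $\mathbb E F(S)\ge \Omega(\mathrm{OPT}/(\log\log n)^2)$.*
- *(b) If the boxes are dyadic and distinct, the output has disjoint boxes and $\mathbb E F(S)\ge\Omega(\mathrm{OPT}/\log\log n)$.*
- *(c) For arbitrary boxes and fixed $\delta\in(0,1/2]$, the $\delta$-shrunken boxes of $S$ are disjoint and $\mathbb E F(S)\ge\Omega(\delta^4\,\mathrm{OPT}/(\log\log n)^2)$.*

**Theorem 2.** *For every constant $\rho>1$, it is NP-hard to distinguish the following two cases, even for distinct dyadic boxes:*

- *some family of disjoint boxes covers all of $\mathcal U$;*
- *every family whose $\frac12$-shrunken boxes are disjoint covers at most $|\mathcal U|/\rho$ elements.*

*Unless NP has randomized quasi-polynomial-time algorithms, no randomized polynomial-time algorithm achieves ratio $o(\log\log n/\log\log\log n)$ on such boxes, with or without $\frac12$-shrinking.*

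In short, the optimal ratio is $(\log\log n)^{\Theta(1)}$ in all three settings of Theorem 1, under the stated complexity assumption. For distinct dyadic boxes it is determined up to a factor of $O(\log\log\log n)$. For arbitrary boxes *without* shrinking, Theorem 2 applies, but we do not improve the upper bound.

### 1.1 Related work

**Independent sets of rectangles.** Linear objectives are much easier. For dyadic boxes they are optimized exactly by dynamic programming, as in [9]. For arbitrary boxes there are a quasi-polynomial approximation scheme [2], an $O(\log\log n)$-approximation [4], and a constant ratio for unit weights [14]. A recent preprint announces a polynomial-time approximation scheme [13]. The shrinking model is due to Adamaszek, Chalermsook and Wiese [1], who give an approximation scheme in it. Theorem 2 shows that neither the approximation schemes nor the constant ratio extend to coverage.

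**Submodular objectives.** Contention resolution [8] gives constant ratios for intervals and pseudo-disks [5, 7]. For rectangles, Chan and Har-Peled [5] sample from a fractional solution and color the sample, losing a factor of $O(\log n/\log\log n)$. This rounding carries over to coverage through the multilinear relaxation. We know of no better earlier ratio, even for dyadic boxes or with shrinking, and of no earlier super-constant hardness. Bhore, Chan and Manurangsi [3] study geometric coverage under a cardinality constraint, where the selected objects may overlap.

**Rounding on trees.** Our linear program and its top-down rounding follow Garg, Konjevod and Ravi [10]. Unfolding a recursion into a tree is also used in [11], and recursive greedy [6] is a combinatorial counterpart. Applied directly, these methods lose the depth of the recursion, which is $\Theta(\log n)$ here. Our contribution is to replace this loss by a power of its logarithm. The hardness proof uses a critical branching process, an idea of Halperin and Krauthgamer [12], together with a new geometric gadget. Boxes of many aspect ratios also underlie Tomon's lower bounds for piercing and coloring [17].

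## 2 Approach

Top-down rounding performs badly when an element is covered many times with small probability. This requires the element to be spread over many boxes, and we show how to exploit such spreading. If the boxes are rarely used, we select whole rows or columns independently. If they are used often, we keep the boxes and redraw the candidates that occupy them.

Until the last paragraph of this section, all boxes are dyadic. Refine the grid so that $N=\lceil\log_2 n\rceil$, consider only levels $0,\dots,N$, and put

$$L=N+1,\qquad \eta=\frac1{3L^4}.$$

We may assume $\mathrm{OPT}\ge1$.

**A linear program over recursive partitions.** We build a tree with *box nodes*, *cut nodes* and *leaves*. Each node $v$ has a box $B(v)$. The root is a box node with box $[0,1)^2$.

A box node with box $B$ has one leaf child $\ell$ for each candidate $c(\ell)$ with box $B$. It also has one cut child for each of the at most two ways to halve $B$. All these children have box $B$. A cut node has two children, which are box nodes for the two halves.

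The tree has polynomial size, since there are at most $2\cdot16^N$ box nodes. A path from the root contains at most $2N$ cut nodes and fewer than $4L$ nodes in total. We write $v\preceq u$ if $v$ is an ancestor of $u$ or equals $u$.

The program has a variable $x_v\ge0$ for each node and a *flow* $g_{e,\ell}\ge0$ for each element and leaf. The flow is zero unless $e\in\Gamma(c(\ell))$. With $g_e(v)=\sum_{\ell\succeq v}g_{e,\ell}$, we maximize $\sum_{e,\ell}g_{e,\ell}$ subject to

$$
\begin{aligned}
&x_{\rm root}=1,\\
&\textstyle\sum_{v\text{ child of }u}x_v\le x_u &&\text{for every box node } u,\\
&x_u=x_t&&\text{for every child } u \text{ of a cut node } t,\\
&g_e(v)\le x_v&&\text{for all } e \text{ and } v.
\end{aligned}\tag{1}
$$

The optimum $\Lambda$ is at least $\mathrm{OPT}$. Indeed, consider disjoint dyadic boxes strictly contained in $B$. They cannot include both a box of full width and a box of full height, so one of the two halvings of $B$ cuts none of them. Hence every feasible family is represented by a 0/1 vector $x$. Each covered element then sends unit flow to one leaf that covers it.

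Fix an optimal solution and delete the nodes with $x_v=0$. Decreasing flows preserves feasibility. The *branching process* starts at the root. At a box node $u$ it proceeds to at most one child, choosing $v$ with probability $x_v/x_u$. At a cut node it proceeds to both children, independently. It reaches $v$ with probability $x_v$, and the leaves it reaches have disjoint boxes.

**Covering with rows and columns.** Our first rounding scheme applies when every box carries little probability.

**Lemma 1.** *Let $y_c\ge0$ satisfy $\sum_{c:B(c)=B}y_c\le\eta$ for every box $B$. Let $0\le z_{e,c}\le y_c$, with $z_{e,c}=0$ unless $e\in\Gamma(c)$, and suppose $z_e:=\sum_c z_{e,c}\le1$. In polynomial time we can sample a disjoint family that covers each $e$ with probability at least $z_e/20$.*

*Proof.* Independently for each box $B$, choose at most one label, taking a candidate $c$ with box $B$ with probability $y_c/\eta$. A *row* $(J,a)$ consists of all boxes $I\times J$ with $I$ of level $a$. Columns are defined symmetrically.

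The row scheme activates each dyadic interval $J$ independently with probability $1/(2L)$ and gives it a uniform level $a\in\{0,\dots,N\}$. It outputs the labels in row $(J,a)$ whenever $J$ is active and no larger interval containing $J$ is active. The output is disjoint. We run the row scheme or the column scheme, each with probability $1/2$.

Fix $e$. The label of $B$ covers $e$ with probability at least $\gamma_B=\sum_{c:B(c)=B}z_{e,c}/\eta\le1$. Let

$$r=\sum_{\text{rows}}\min\Big\{1,\sum_{B\in\text{row}}\gamma_B\Big\},$$

and define $r'$ in the same way for columns. Boxes in rows whose sum is at most 1 contribute at most $r$ to $\sum_B\gamma_B$. Boxes in such columns contribute at most $r'$. There are at most $r$ other rows and $r'$ other columns, and a row and a column share at most one box. Therefore

$$(1+r)(1+r')\ge1+\sum_B\gamma_B=1+3L^4z_e\ge(1+L^2z_e)^2 .$$

By symmetry, assume $r\ge L^2z_e$.

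In the row scheme, let $A_J$ be the event that $J$ is active and its chosen row has a label covering $e$. These events are independent. Since $1-\exp(-t)\ge\frac12\min\{1,t\}$, we have $\sum_J\Pr[A_J]\ge r/(4L^2)\ge z_e/4$. So one of them occurs with probability at least $1-\exp(-z_e/4)\ge z_e/5$.

Order the intervals by non-increasing length, and condition on $A_J$ being the first event that occurs. Each of the at most $N$ larger intervals containing $J$ is then active with probability at most $1/(2L)$. So the row of $J$ is output with probability at least $1/2$. Including the choice of scheme gives $z_e/20$. ∎

**Bounding repeated coverage.** For a cut node $t$ on a given path, let $t'$ denote its child off the path. For $v\preceq u$ define

$$\sigma_e(v,u)=\sum_{\text{cut nodes }t:\ v\preceq t\prec u}\frac{g_e(t')}{x_t}.$$

This quantity is additive along paths and is at most $2N$. It is much smaller at nodes whose boxes come from a short list.

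**Lemma 2.** *Fix $e$, a node $v$ with $g_e(v)>0$, and a set $\mathcal H$ of boxes. Draw a leaf $\ell\succeq v$ with probability $g_{e,\ell}/g_e(v)$. The probability that some $u$ with $v\preceq u\preceq\ell$ has $B(u)\in\mathcal H$ and $\sigma_e(v,u)>s$ is at most $|\mathcal H|\exp(-s)$.*

*Proof.* The path to $\ell$ is a Markov chain that moves to a child with probability proportional to its flow. Let $\varphi(u)$ count the boxes of $\mathcal H$ contained in $B(u)$. Write $t^+$ for the child of $t$ on the path, and put

$$Z_u=\varphi(u)\prod_{\text{cut nodes }t:\ v\preceq t\prec u}\frac{g_e(t)}{g_e(t^+)} .$$

A step from a box node leaves $Z$ unchanged. At a cut node $t$, the values of $\varphi$ at the two children sum to at most $\varphi(t)$. So $Z$ is a nonnegative supermartingale with $Z_v\le|\mathcal H|$. Moreover,

$$\frac{g_e(t)}{g_e(t^+)}=\Big(1-\frac{g_e(t')}{g_e(t)}\Big)^{-1}\ge\exp\Big(\frac{g_e(t')}{x_t}\Big).$$

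Hence $Z_u\ge\exp(\sigma_e(v,u))$ whenever $B(u)\in\mathcal H$. The maximal inequality for supermartingales finishes the proof. ∎

*Proof (Theorem 1(b)).* Run Lemma 1 with $y_c=\eta$ or run the branching process, each with probability $1/2$.

Suppose $e$ belongs to the sets of $f\ge1/\eta$ candidates. Taking $z_{e,c}=1/f$ for these candidates shows that the first method covers $e$ with probability at least $1/20$.

Otherwise, let $g=g_e(\mathrm{root})$ and assume $g>0$. Mark each reached leaf $\ell$ independently with probability $g_{e,\ell}/x_\ell$, and let $Y$ count the marks. Then

$$\mathbb EY=g,\qquad \mathbb EY^2=g+\sum_\ell g_{e,\ell}\,\sigma_e(\mathrm{root},\ell).$$

Apply Lemma 2 to the fewer than $1/\eta$ boxes whose candidates cover $e$. Integrating the tail bound shows that the last sum is at most $g(1+\ln(1/\eta))$. Thus

$$\Pr[Y>0]\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge \frac{g}{2+\ln(1/\eta)} .$$

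Summing over $e$ gives expected coverage $\Omega(\Lambda/\log L)$. ∎

**Types and checkpoints.** We now allow many candidates to share a box. This case is needed for arbitrary boxes, because nearby boxes will be rounded to the same dyadic box. The proof above breaks down, since an element can be spread over many boxes while receiving only a small share of each. We prepare the solution in three steps.

*Step 1: remove leaves of small value.* Let $w(\ell)=\sum_e g_{e,\ell}/x_\ell\le2^N$. At most $4^N$ leaves are ever reached together, so $\sum_\ell x_\ell\le4^N$. The leaves with $w(\ell)<2^{-2N-1}$ therefore carry flow at most $1/2\le\Lambda/2$. Set their flows to zero. Every other leaf receives the *type* $(B(\ell),\lfloor\log_2w(\ell)\rfloor)$. There are at most $3L$ types for each box.

*Step 2: remove rare types.* For a type $\tau$, let

$$P_\tau(v)=\sum_{\ell\in\tau,\ \ell\succeq v}\frac{x_\ell}{x_v}.$$

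At most one leaf of a type is reached, so this is the probability of reaching type $\tau$ below $v$, given that $v$ is reached. Put $Q=9L^5$, and call $\tau$ *rare* if $P_\tau(\mathrm{root})<1/Q$.

The leaves of rare types at any one box have total $x$-value at most $3L/Q=\eta$. Summing their $x$-values and flows by candidate gives an input to Lemma 1. If they carry flow at least $\Lambda/4$, that lemma gives expected coverage at least $\Lambda/80$, and we are done. Otherwise set their flows to zero. Flow at least $\Lambda/4$ remains, and from now on we consider only types that are not rare.

**Definition 1 (Checkpoints).** *The checkpoints of a leaf $\ell$ of type $\tau$ begin with the root. If $v\ne\ell$ is a checkpoint, the next checkpoint $\ell^v$ is the first node $u$ after $v$ on the path to $\ell$ with $P_\tau(u)>2P_\tau(v)$. If there is no such node, then $\ell^v=\ell$.*

Every checkpoint $v$ has $P_\tau(v)\ge1/Q$, and a leaf has at most $k=\lceil\log_2Q\rceil+1$ checkpoints. If $v$ is the $j$-th checkpoint of one leaf of type $\tau$, it is the $j$-th checkpoint of every leaf of type $\tau$ below $v$. For such a pair, define a distribution on these leaves by

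$$\mu_{\tau,v}(\ell)=\frac{x_\ell}{x_vP_\tau(v)}.$$

*Step 3: remove exceptional leaves.* Put $\varepsilon=1/(8k)$. For a checkpoint $v\neq\ell$, let $a_v(\ell)$ and $b_v(\ell)$ be the levels of the two sides of $B(\ell^v)$. Call $\ell$ *exceptional at $v$* if

$$\mu_{\tau,v}\{\ell':a_v(\ell')\ge a_v(\ell)\}<\varepsilon\quad\text{or}\quad\mu_{\tau,v}\{\ell':b_v(\ell')\ge b_v(\ell)\}<\varepsilon .$$

These leaves have $\mu_{\tau,v}$-measure at most $2\varepsilon$. Since $w$ varies by a factor of at most 2 within a type, they carry at most a $4\varepsilon$ fraction of the flow of type $\tau$ below $v$. Each leaf has at most $k$ checkpoints, so the leaves that are exceptional somewhere carry at most half of the remaining flow. Set their flows to zero. Flow at least $\Lambda/8$ remains. These steps do not change $x$, and we keep the types fixed.

**Redrawing the candidates.** The algorithm runs the branching process. Each reached leaf $\ell'$ of a non-rare type $\tau$ then acts independently:

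1. It picks $j\in\{1,\dots,k\}$ uniformly.
2. If it has a $j$-th checkpoint $v$, it draws $\ell\sim\mu_{\tau,v}$ and outputs $c(\ell)$.

Since $B(\ell)=B(\ell')$, the output is disjoint. The effect of redrawing is to forget the choices made after $v$.

**Lemma 3.** *With the flows that remain after Step 3, each element $e$ is covered with probability at least $g_e(\mathrm{root})/(64k^2)$.*

Since $k=O(\log\log n)$, summing over $e$ proves Theorem 1(a).

*Proof (Lemma 3).* Fix $e$ and omit it from the notation. Write $g=g(\mathrm{root})$, assume $g>0$, and put $\lambda=\varepsilon/k$ and $M=8L^2Q$.

*Choosing a checkpoint for each leaf.* The *$v$-load* of a box $D$ is the sum of $g_\ell/x_v$ over leaves $\ell\succeq v$ with $B(\ell)\subseteq D$. Call $I\times J$ *$v$-heavy* if both strips $I\times[0,1)$ and $[0,1)\times J$ have $v$-load greater than $1/M$. Otherwise call it *$v$-light*. By (1), the total $v$-load is at most 1, so there are at most $(LM)^2$ heavy boxes. Every box inside a light box has load at most $1/M$.

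Say that $\ell$ is *safe at* its checkpoint $v$ if $v=\ell$ or $B(\ell^v)$ is $v$-light. Let $\kappa(\ell)$ be the first checkpoint at which $\ell$ is safe, and put

$$\nu(\tau,v)=\sum_{\ell\in\tau:\ \kappa(\ell)=v}\frac{g_\ell}{x_v},\qquad \nu(v)=\sum_\tau\nu(\tau,v).$$

Then

$$\sum_vx_v\nu(v)=g,\qquad \sum_{v\succeq u}x_v\nu(v)\le g(u)\le x_u\quad\text{for every } u.\tag{2}$$

Let $p(\tau,v)$ be the $\mu_{\tau,v}$-probability of being safe at $v$. We claim that $\nu(\tau,v)>0$ implies $p(\tau,v)\ge\varepsilon$. This is clear if $v$ is a leaf. Otherwise, some non-exceptional $\ell\in\tau$ is safe at $v$. Write $B(\ell^v)=I\times J$ and suppose, by symmetry, that $I\times[0,1)$ has load at most $1/M$. Consider $\ell'\in\tau$ below $v$ with $a_v(\ell')\ge a_v(\ell)$. The horizontal side of its next checkpoint box meets $I$, because both contain the horizontal side of the box of $\tau$. That side is therefore contained in $I$, and $\ell'$ is safe. Such leaves have measure at least $\varepsilon$, which proves the claim.

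*First moment.* Suppose a reached leaf $\ell'\in\tau$ picks the checkpoint $v$, is safe at $v$, and draws a leaf $\ell$ with $\kappa(\ell)=v$ and $g_\ell>0$. Using a fresh coin, declare a *$v$-hit* with probability

$$\frac{\varepsilon}{p(\tau,v)}\cdot\frac{g_\ell}{x_\ell}\le1 .$$

A hit implies that $e$ is covered, and each leaf scores at most one hit. Given the outcome of the branching process, a reached leaf of type $\tau$ that is safe at $v$ scores a $v$-hit with probability

$$\frac{\lambda\,\nu(\tau,v)}{p(\tau,v)P_\tau(v)}\le\frac{\nu(\tau,v)}{P_\tau(v)}.\tag{3}$$

Given that $v$ is reached, such a leaf is reached with probability $p(\tau,v)P_\tau(v)$. So the conditional expected number of $v$-hits is $\lambda\nu(v)$. By (2), the total number $Y$ of hits has $\mathbb EY=\lambda g$.

It remains to count ordered pairs consisting of a $v$-hit and a $v'$-hit scored by different leaves.

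*Pairs with $v$ and $v'$ incomparable.* Both nodes can be reached only if their paths separate at a cut node, and the two subtrees then evolve independently. By (2), the expected number of these pairs is at most

$$\lambda^2\sum_vx_v\nu(v)\,\sigma(\mathrm{root},v)=\lambda^2\sum_\ell g_\ell\,\sigma(\mathrm{root},\kappa(\ell)).$$

Draw $\ell$ with probability $g_\ell/g$, and let $s=\ln(4L^4M^2)\le3k$. Call $\ell$ *bad* if its path contains nodes $v\preceq u$ such that $B(u)$ is $v$-heavy and $\sigma(v,u)>s$. Apply Lemma 2 at each of the fewer than $4L$ nodes on the path. This gives

$$\Pr[\ell\text{ is bad}]\le4L(LM)^2\exp(-s)=1/L.$$

For every checkpoint $v$ before $\kappa(\ell)$, the box $B(\ell^v)$ is $v$-heavy. So $\sigma(\mathrm{root},\kappa(\ell))\le ks$ unless $\ell$ is bad, and it is always at most $2N$. The expected number of incomparable pairs is thus at most $\lambda^2(ks+2)g\le\lambda g$.

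*Pairs with $v'\preceq v$.* Condition on a particular leaf $\ell'$ scoring a $v$-hit, and fix $v'\preceq v$. Any other leaf that scores a $v'$-hit lies below the off-path child $t'$ of a cut node $t$ with $v'\preceq t\prec\ell'$. These subtrees evolve independently of the conditioning. By (3), the expected number of $v'$-hits in them is at most

$$\sum_{t}\ \sum_{\tau}\frac{P_\tau(t')}{P_\tau(v')}\,\nu(\tau,v'),\tag{4}$$

where the inner sum is over types that have a leaf below $t'$ that is safe at $v'$.

The boxes $B(t')$ are disjoint, so each type occurs at most once in (4). The terms with ratio at most 2 therefore sum to at most $2\nu(v')$.

Suppose some term for $t$ has ratio greater than 2. The corresponding safe leaf then has its next checkpoint at or above $t'$. Hence $B(t')$ lies in a $v'$-light box, and the values $\nu(\tau,v')$ for this $t$ sum to at most $1/M$. Every ratio is at most $Q$, so this $t$ contributes at most $Q/M$.

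It follows that (4) is at most $2\nu(v')+2LQ/M$. Summing over the fewer than $4L$ choices of $v'$ gives at most $1+2\sum_{v'\preceq v}\nu(v')$. By (2), the expected number of pairs with $v'\preceq v$ is at most

$$\sum_v\lambda x_v\nu(v)\Big(1+2\sum_{v'\preceq v}\nu(v')\Big)\le\lambda g+2\lambda\sum_{v'}\nu(v')x_{v'}=3\lambda g .$$

Pairs with $v\preceq v'$ obey the same bound. Altogether $\mathbb EY^2\le(1+1+3+3)\lambda g$, and

$$\Pr[Y>0]\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{\lambda g}{8}=\frac{g}{64k^2}.\qquad∎$$

**Arbitrary boxes.** A randomly scaled and shifted grid reduces the shrinking model to the dyadic case.

*Proof (Theorem 1(c)).* Independently on each axis, choose $\zeta=2^t$ with $t$ uniform in $[0,1)$, and choose $s$ uniformly in $(-\zeta,0]$. Halve the interval $[s,s+2\zeta)\supseteq[0,1)$ recursively to depth $N+3$.

Consider a side of a candidate box, of length $l\in[2^{-N},1]$. With probability at least

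$$\log_2\frac{1-\delta/3}{1-2\delta/3}\ge\frac\delta3,$$

some level has intervals of length between $(1-2\delta/3)l$ and $(1-\delta/3)l$. Given this, with probability at least $\delta/3$, one of these intervals has its center within $\delta l/6$ of the center of the side. That interval contains the shrunken side and is contained in the original side.

Keep each candidate for which such intervals exist on both axes, and replace its box by their product. After rescaling, the instance is dyadic. Each candidate is kept with probability at least $\delta^4/81$, and disjoint boxes remain disjoint. The new optimum is therefore at least $\delta^4\,\mathrm{OPT}/81$ in expectation. Apply Theorem 1(a). The selected dyadic boxes are disjoint and contain the shrunken boxes. Sampling $\zeta$ and $s$ with $O(N+\log(1/\delta))$ bits affects only the constants. ∎

## 3 Hardness

This section proves Theorem 2 in two parts: (1) a gadget that forces a choice between four tilings, and (2) a recursion that amplifies a constant gap.

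**The starting problem.** In bounded three-dimensional matching, we are given disjoint sets $X,Y,Z$ of size $m$ and a collection of triples in $X\times Y\times Z$. Each member of these sets lies in at most three triples. Petrank [15] showed that, for some constant $\theta_0>0$, it is NP-hard to distinguish instances with a perfect matching from instances in which every matching has size at most $(1-\theta_0)m$.

By adding isolated triples and halving $\theta_0$, we make $m$ a power of two. We may assume that every $x\in X$ lies in a triple. List its triples, with repetitions, as four *options*. The members of $Y\cup Z$ are called *points*. A *slot* is a triple $(x,o,p)$ in which $p$ is one of the two points of option $o$ of $x$. Each point has at most 12 slots.

Choose one option for each $x$, and let $n_p$ count the chosen triples containing $p$. Deleting at most $\sum_p(n_p-1)_+$ of these triples leaves a matching. So in a negative instance, with $\theta=\theta_0/2$ and $p$ a uniform point,

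$$\mathbb E_p\,n_p=1,\qquad\mathbb E_p\,(n_p-1)_+\ge\theta.\tag{5}$$

**Forcing a choice between tilings.** Four tilings of a square can be mixed at a fine scale so that each receives a quarter of the area. The next lemma rules out mixtures that give a small share to most tiles of several tilings. A dyadic sub-box of a tile $T$ is *$r$-admissible* for $T$ if each of its sides is at least $2^{-r}$ times the corresponding side of $T$.

**Lemma 4.** *For $\varepsilon\in(0,1)$ and an integer $r\ge1$, there are four explicit partitions of the unit square into dyadic tiles of levels $O(r/\varepsilon^4)$ with the following properties. No box is $r$-admissible for tiles of two different partitions. Moreover, take any pairwise disjoint boxes, each assigned to a tile for which it is $r$-admissible. Let $d(T)$ be the fraction of $T$ covered by the boxes assigned to it. Then, summing over the tiles of all four partitions,*

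$$\sum_T\mathrm{area}(T)\min\{1,d(T)/\varepsilon\}\le1+3\varepsilon .$$

*Proof.* We first construct two partitions for which the sum is at most $1+\varepsilon$.

Let $K\in[2/\varepsilon^2,4/\varepsilon^2]$ be a power of two. Divide the square into horizontal *bands* of height $2^{-Kr}$, and divide each band into $K$ equal horizontal *lanes*, numbered $0,\dots,K-1$. Cut lane $i$ into tiles of width $2^{-ir}$. This is the first partition, and its transpose is the second. All levels are at most $2Kr$.

An admissible box of the first partition has width at least $2^{-Kr}$ and height less than $2^{-Kr}$. For the second partition the roles are exchanged, so no box is admissible for both.

Consider the grid of square cells of side $2^{-Kr}$. A box of the first kind spans the width of every cell it meets, and a box of the second kind spans the height. Since the boxes are disjoint, no cell meets both kinds. The areas $\alpha_1,\alpha_2$ of the cells met by the two kinds thus satisfy $\alpha_1+\alpha_2\le1$.

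Fix a band of the first partition. Let $A_i\subseteq[0,1)$ be the horizontal projection of the boxes assigned to lane $i$. It is a union of dyadic intervals of level $(i+1)r$. For a uniform $\xi\in[0,1)$, let $T_i$ be the tile of lane $i$ at abscissa $\xi$. Let $\pi_i\ge d(T_i)$ be the fraction of its horizontal side that lies in $A_i$.

The event $E_i=\{\xi\notin A_0\cup\dots\cup A_{i-1}\}$ is determined by $T_i$. Hence

$$\sum_i\mathbb E[\pi_i\mathbf 1_{E_i}]=\sum_i\Pr[E_i\text{ and }\xi\in A_i]\le1 .$$

We also have

$$\min\{1,d(T_i)/\varepsilon\}\le\mathbf 1\Big[\xi\in\bigcup_jA_j\Big]+\frac{\pi_i\mathbf 1_{E_i}}{\varepsilon}.$$

Averaging over $\xi$, lanes and bands bounds the contribution of the first partition by $\alpha_1+1/(\varepsilon K)\le\alpha_1+\varepsilon/2$. Adding the symmetric bound gives $1+\varepsilon$.

To obtain four partitions, apply this construction with parameter $(2K+1)r$. Then apply it again, with parameter $r$, inside each resulting tile. Boxes admissible for an inner tile are admissible for its outer tile, so no box is admissible for two of the four partitions.

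For an outer tile $T$, let $d(T)$ count all boxes assigned to its inner tiles. Relative to the area of $T$, the inner tiles contribute at most

$$\min\{1+\varepsilon,\ d(T)/\varepsilon\}\le(1+\varepsilon)\min\{1,d(T)/\varepsilon\}.$$

The total is at most $(1+\varepsilon)^2\le1+3\varepsilon$, and the levels are $O(K^2r)$. ∎

**The recursive instance.** Fix a depth $H\ge2$, and put

$$\beta_h=\frac1{1+\theta h/2},\qquad\varepsilon=\frac{\theta\beta_H}{32}.$$

We construct instances $\mathcal I_0,\dots,\mathcal I_H$, where $N_h$ bounds the levels in $\mathcal I_h$. The instance $\mathcal I_0$ has one element and one candidate, whose box is the unit square and which covers the element.

To build $\mathcal I_h$, divide the square into $m$ equal vertical strips, one for each $x\in X$. In each strip, use Lemma 4 with $r=N_{h-1}+3$, and associate the four partitions with the four options of $x$. Halve every tile and associate the halves with the two slots of its option. Place a scaled copy of $\mathcal I_{h-1}$ in each half. The candidates of $\mathcal I_h$ are those of all these copies. By Lemma 4 and induction, their boxes are distinct.

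A random element of $\mathcal I_h$ is generated as follows:

1. Choose a uniform point $p$.
2. For each slot $(x,o,p)$, independently choose a tile of partition $o$ in strip $x$, with probability proportional to its area. Also choose an independent random element of $\mathcal I_{h-1}$.

A slot *succeeds* if its chosen element is covered in the copy placed in that slot's half of the chosen tile. The element of $\mathcal I_h$ is covered if some slot succeeds.

These choices can be driven by $q_h$ uniform bits, and we take the bit strings as the elements. We have

$$N_h\le\log_2m+O(H^4)(N_{h-1}+3),\qquad q_h\le\log_2(2m)+12(2N_h+q_{h-1}).$$

So $\mathcal I_H$ has $n\le m^{H^{O(H)}}$ and can be constructed in time polynomial in this bound.

Each candidate covers a fraction of the elements equal to its area. Indeed, its point is chosen with probability $1/(2m)$, and its tile $T$ is then chosen with probability $m\cdot\mathrm{area}(T)$. The product is the area of its half-tile, and the claim follows by induction.

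**Completeness and soundness.** Suppose there is a perfect matching. In each strip, use the partition of the matched option, and recurse in all its half-tiles. The selected boxes are disjoint. Every point has a slot in a matched option, so every element is covered.

For negative instances, define the *core* of a box as the image of $[\frac14,\frac12)^2$ when the unit square is scaled onto the box. The core is dyadic, has $1/16$ of the area, and lies in the $\frac12$-shrunken box.

**Lemma 5.** *In a negative instance, a family with disjoint cores covers at most a $\beta_h$ fraction of the elements of $\mathcal I_h$, for every $h\le H$.*

*Proof.* The case $h=0$ is trivial. For the inductive step, write $\beta=\beta_{h-1}$. Assign each selected core to the tile containing its copy of $\mathcal I_{h-1}$. The cores are admissible by the choice of $r$, so Lemma 4 applies in each strip.

In either half of a tile $T$, the covered fraction is at most $\beta$ by induction. It is also at most the total relative area of the selected boxes, which is at most $32d(T)$. Since $\varepsilon\le\beta/32$, the covered fraction is at most $\beta\min\{1,d(T)/\varepsilon\}$.

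Lemma 4 therefore gives numbers $a_{x,o}\ge0$ with $\sum_oa_{x,o}\le1$ such that slot $(x,o,p)$ succeeds with probability at most $(1+3\varepsilon)\beta a_{x,o}$. Increase these numbers until $\sum_oa_{x,o}=1$.

Given $p$, its slots are independent. Retaining each success independently with probability $1/(1+3\varepsilon)$ reduces the probability of at least one success by a factor of at most $1+3\varepsilon$. Hence

$$\Pr[\text{covered}\mid p]\le(1+3\varepsilon)\Big(1-\prod_{\text{slots }(x,o,p)}(1-\beta a_{x,o})\Big).$$

Now choose an option for each $x$ independently, with probabilities $a_{x,o}$, and define $n_p$ as in (5). Grouping the factors by $x$ gives

$$\prod_{\text{slots }(x,o,p)}(1-\beta a_{x,o})\ge\prod_x\Big(1-\beta\sum_{o:\ (x,o,p)\text{ is a slot}}a_{x,o}\Big)=\mathbb E(1-\beta)^{n_p}.$$

For every integer $j\ge0$ we have $1-(1-\beta)^j\le\beta j-\beta^2(j-1)_+$. Averaging over $p$ and using (5), the covered fraction is at most

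$$(1+3\varepsilon)(\beta-\theta\beta^2)\le\beta-\frac{\theta\beta^2}2\le\frac{\beta}{1+\theta\beta/2}=\beta_h .$$

The first inequality uses $3\varepsilon\le\theta\beta/2$. ∎

*Proof (Theorem 2).* If the $\frac12$-shrunken boxes are disjoint, so are the cores. The construction therefore has gap $1+\theta H/2$. For constant $H$ it runs in polynomial time, which proves the first statement.

For $H=\lfloor\log\log m/\log\log\log m\rfloor$, we have $n\le2^{(\log m)^{O(1)}}$, and the gap is $\Omega(\log\log n/\log\log\log n)$. Suppose an algorithm has expected ratio at most half the gap. On positive instances it covers more than a $\beta_H$ fraction with probability at least $\beta_H$. On negative instances it never does. Repeating it $O(H)$ times decides the matching problem in randomized quasi-polynomial time. ∎

**Conclusion.** For dyadic boxes, and for arbitrary boxes with a fixed amount of shrinking, explicit coverage functions can be maximized within a factor of $O((\log\log n)^2)$. Under a standard complexity assumption, a polynomial dependence on $\log\log n$ is necessary. It remains open whether the upper bound extends to arbitrary boxes without shrinking, or to general monotone submodular functions given by a value oracle.
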